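\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\proof}{\noindent{\bf Proof}\quad}
\newcommand{\eproof}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\im}{Im}

\title{When Is the Discretized Ginzburg-Landau Functional a Double Well?
An Asymptotically Sharp Mesh Threshold for Scalar Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double well potential function of Fang, Gao, Lin, Sheu and Xing was
introduced as a model of the finite difference Ginzburg-Landau functional.
We determine how far its two-well structure extends to that functional
itself, for a scalar field on a uniform grid of a cube with free boundary,
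in any fixed dimension. Let $N$ be the number of subintervals per side, let
$\alpha,\beta$ be the material constants, and fix $0<\eta<1$. For large $N$
there are exactly two local minimizers if $\alpha\beta\le(\pi^2-\eta)N$, and
at least $cN$ if $(\pi^2+\eta)N\le\alpha\beta\le c(N/\log N)^2$, where $c>0$
depends on $\eta$ and the dimension. Whenever $\alpha\beta\le c(N/\log N)^2$,
every local minimizer depends on at most one coordinate. The nonconstant
sign patterns that occur are, up to a factor $1\pm\eta$ in the width, those
whose layers are at least $\pi^2N^2/(\alpha\beta)$ sites wide, or half as
wide at the boundary. Thus spurious wells disappear only when the mesh size
is of the order of the square of the interface width.
\end{abstract}
{\bf Key Words:} Double well potential, Ginzburg-Landau functional,
Polynomial optimization, Local minimizer, Lattice pinning.

\section{Introduction}

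This paper studies the local minimum solutions of the following polynomial
problem of degree 4:
\begin{equation}\label{DGL}
(\mathrm{DGL}):\quad\min\Big\{E(u)=\frac12\sum_{n\sim n'}(u_n-u_{n'})^2
+\frac{\tau^2}{2}\sum_{n}(u_n^2-1)^2\ \Big|\ u\in\R^\Lambda\Big\},
\end{equation}
where $\Lambda=\{1,\dots,N\}^d$, $\tau>0$, and the first sum runs over
unordered pairs of nearest neighbors. A local minimizer of $E$ is called a
{\it well}. The constants $\pm1$ are the global minimizers, and the question
is when they are the only wells.

The motivation comes from Fang, Gao, Lin, Sheu and Xing \cite{partI}. They
approximate the Ginzburg-Landau functional
\[
\int_{[0,1]^2}\Big[\frac12\|\nabla\mu\|^2
+\frac\alpha2\Big(\frac12\mu^2-\beta\Big)^2\Big]dx,\qquad\alpha,\beta>0,
\]
by a Riemann sum. With $N$ subintervals per side, their formula (3) is
\begin{equation}\label{riemann}
\sum_{i,j=1}^N\Big[\frac12(e_{i+1,j}-e_{i,j})^2+\frac12(e_{i,j+1}-e_{i,j})^2
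+\frac{\alpha}{2N^2}\Big(\frac12e_{i,j}^2-\beta\Big)^2\Big].
\end{equation}
A variable with an index $N+1$ occurs in at most one square and can be
eliminated. The substitution $e=\sqrt{2\beta}\,u$ then turns (\ref{riemann})
into $2\beta E(u)$, with $d=2$ and
\begin{equation}\label{tau}
\tau^2=\frac{\alpha\beta}{2N^2}.
\end{equation}
We keep the quadratic gradient term and the relation (\ref{tau}) in every
dimension. In \cite{partI}, the sum of fourth powers is next replaced by the
square of a sum of squares. This gives a {\it double well potential function}
\[
\frac12\Big(\frac12\|Bx-c\|^2-d_0\Big)^2+\frac12x^TAx-f^Tx.
\]
By \cite{partI,partII}, such a function with $B^TB\succ0$ has at most two
isolated local minimizers. The continuous functional also has only two
wells, by the theorem of Casten, Holland and Matano on convex domains
\cite{CH,Matano}. Neither result applies to (\ref{riemann}), which is the
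link between the two.

Earlier work describes the wells at the two ends of the parameter range.
Berglund, Fernandez and Gentz \cite{BFG} found all critical points of the
periodic chain when, in our notation, $\alpha\beta$ stays bounded and $N$ is
large. There are then two wells. They observe that further bifurcations must
occur, but do not locate them. At the other end, where $\alpha\beta$ exceeds
a constant multiple of $N^2$, the lattice pins interfaces \cite{Keener}, and
every sign pattern of the chain carries a stable equilibrium
\cite[Section 6]{meta}. In between, two exponentially small effects compete.
One is the attraction between interfaces \cite{CP}. The other is the
Peierls-Nabarro barrier of the lattice, which has been studied by exponential
asymptotics in \cite{KC,LKP} and bounded from above for solitary waves in
\cite{JW}.

We locate the transition and describe the wells beyond it. The relevant
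length, in lattice sites, is
\[
\ell=\frac{\pi^2}{2\tau^2}=\frac{\pi^2N^2}{\alpha\beta}.
\]
Suppose that $\tau\log N$ is small. Section 2 shows that every well depends
on at most one coordinate. Section 3 shows that its interfaces are at least
$(1-o(1))\ell$ sites from each other and from their mirror images in the
boundary. Section 4 constructs a well for every pattern in which these
distances are at least $(1+o(1))\ell$. It follows in Section 5 that, as
$N\to\infty$, the two-well structure ends at $\alpha\beta=(\pi^2+o(1))N$. For
the mesh size $h=1/N$ and the interface width
$\varepsilon=(\alpha\beta)^{-1/2}$, this threshold reads
\[
h=(\pi^2+o(1))\,\varepsilon^2 .
\]
In particular, a mesh with $h\ll\varepsilon$ can still have many spurious
wells.

\section{Format setting and reduction to one dimension}

Fix $d\ge1$ and $0<\eta<1$. Our standing assumption is
\[
(\mathrm A)\qquad N\ge2\ \text{ and }\ \tau\log N\le c_0,
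\]
where $c_0>0$ is sufficiently small in terms of $d$ and $\eta$. To prove a
statement under (A), it is enough to show that it holds eventually along
every sequence with $\tau\log N\to0$. All limits refer to such a sequence,
and positive constants $c,C$ are independent of $N$ and $\tau$. A quantity is
{\it negligible} if it is $O(e^{-c/\tau})$ for some $c$. This property
survives multiplication by fixed powers of $N$ and $1/\tau$.

Let $D_j$ be the forward difference in the direction $\e_j$, and let $\Delta$
be the lattice Laplacian. For $L\in\{N,2N\}$, an $L$-periodic function
$u:\Z^d\to[-1,1]$ is a {\it stable state} if
\begin{equation}\label{EL}
-\Delta u=2\tau^2(u-u^3)
\end{equation}
and $H=-\Delta+\tau^2(6u^2-2)$ has an $L$-periodic eigenfunction $\phi>0$
with eigenvalue $\lambda\ge0$.

Every well becomes a stable state of period $2N$ after even reflection in the
faces of the box $[\frac12,N+\frac12]^d$. Indeed, $|u|\le1$ by the maximum
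principle, and the lowest eigenvector of the Hessian is positive by the
Perron-Frobenius theorem and can be reflected with $u$. The period $N$ is
needed only for the ring in Example 3.

For periodic $g$, with sums over one period, expansion of the squares gives
\begin{equation}\label{ground}
Q(g):=\sum_ng_n(Hg)_n=\lambda\sum_ng_n^2+\sum_{n\sim n'}\phi_n\phi_{n'}
\Big(\frac{g_n}{\phi_n}-\frac{g_{n'}}{\phi_{n'}}\Big)^2 .
\end{equation}
The same identity holds for finitely supported $g$, with sums over $\Z^d$.
Since $\Delta\phi\le4\tau^2\phi$, neighboring values of $\phi$ have ratio at
most $2d+4\tau^2$.

Let $U(x)=\sum_k\hat U(k)e^{ik\cdot x}$ be the trigonometric interpolant of
$u$. Here $k\in\frac{2\pi}{L}\Z^d\cap[-\pi,\pi]^d$, and coefficients at
$k_j=\pm\pi$ are split equally. For a reflected well these coefficients
vanish, and $U$ is even about each face of the box. Subscripts on $U$ denote
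partial derivatives. We also put
\[
G(t)=6t-2t^3,\qquad
\rho(x)=\frac12\sum_j(U(x+\e_j)-U(x))^2+\frac{\tau^2}{2}(U(x)^2-1)^2 .
\]

\begin{pro}\label{decay}
Under {\rm(A)}, every stable state satisfies $\|D_ju\|_\infty\le C\tau$,
$|\hat U(k)|\le2e^{-c|k|/\tau}$, and
\begin{equation}\label{alias}
Q(U_j)=-4\pi^2L^d\sum_{m\in\Z^d}m_j^2\,\hat\rho(2\pi m).
\end{equation}
In particular, $Q(U_j)$ is negligible.
\end{pro}
\proof
The heat kernel on $\Z$ is unimodal and is $O(t^{-1/2})$. Hence
$D_je^{t\Delta}$ has norm $O(t^{-1/2})$ on bounded functions, and integration
against $e^{-4\tau^2t}$ shows that $D_j(4\tau^2-\Delta)^{-1}$ has norm
$O(1/\tau)$. Equation (\ref{EL}) can be written as
\begin{equation}\label{fixed}
u=\tau^2(4\tau^2-\Delta)^{-1}G(u).
\end{equation}
Put $a_0=1$ and $a_p=\|D_j^pu\|_\infty$ for $p\ge1$. The Leibniz rule for
differences gives
\[
a_{p+1}\le C_1\tau\sum_{p_1+p_2+p_3=p}\frac{p!}{p_1!\,p_2!\,p_3!}\,
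a_{p_1}a_{p_2}a_{p_3}.
\]
The derivatives of $(1-2C_1\tau t)^{-1/2}$ at $t=0$ satisfy this recursion
with equality, so $a_p\le p!\,(2C_1\tau)^p$. Also,
$|2\sin(k_j/2)|^p|\hat U(k)|\le a_p$. Dividing by $p!\,(4C_1\tau)^p$ and
summing over $p$ proves the decay of $\hat U$.

The energy per period of the lattice function $U(\cdot+a\e_j)$ is
\[
\sum_n\rho(n+a\e_j)=L^d\sum_m\hat\rho(2\pi m)e^{2\pi im_ja}.
\]
Since $u$ is a critical point, the second derivative of this energy at $a=0$
is $Q(U_j)$. This proves (\ref{alias}). The coefficients with $m\ne0$ are
negligible by the decay of $\hat U$.
\eproof

\begin{thm}\label{oneD}
Under {\rm(A)}, every well of {\rm(DGL)} depends on at most one coordinate.
\end{thm}
\proof
Let $d\ge2$. We first show that
\[
X_{ijl}=U_iU_{jl}-U_jU_{il}
\]
is negligible on $\R^d$. Apply (\ref{ground}) to $U_i$ and $U_j$ along the
path from $n$ to $n+m\e_l$. The bound on the ratios of $\phi$ gives
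\begin{equation}\label{wedge}
|U_i(n)U_j(n+m\e_l)-U_j(n)U_i(n+m\e_l)|\le C^me^{-c/\tau},\qquad m\ge1.
\end{equation}
Take $\nu=\lfloor c_1/\tau\rfloor$ with $c_1$ small, and approximate
$\partial_l$ by $\sum_{p=1}^\nu(-1)^{p-1}D_l^p/p$. The error in the symbol is
at most $2^{-\nu}$ for $|k_l|\le\frac12$ and at most $2^{\nu+3}$ otherwise.
By Proposition \ref{decay}, the resulting error on $\nabla U$ is negligible.
The approximation is a combination of shifts by $m\e_l$, $0\le m\le\nu$,
whose coefficients have absolute sum at most $2^{\nu+1}$. So (\ref{wedge})
shows that $X_{ijl}$ is negligible on $\Z^d$.

The Fourier coefficients of $X_{ijl}$ with $\|k\|_\infty\ge\pi$ are
negligible by Proposition \ref{decay}. Up to these, each remaining
coefficient equals a discrete Fourier coefficient of the restriction to
$\Z^d$. Hence $X_{ijl}$ is negligible everywhere.

For $i\ne j$, consider the vector field $Z=U_i^2U_j\,(U_j\e_i-U_i\e_j)$. Its
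normal component vanishes on the faces of the box, and
\[
\operatorname{div}Z=-2U_iU_jX_{iji}-U_i^2X_{ijj}.
\]
Integrating over the box, we find that
\[
\int U_i^2U_j^2\,dx=\int Z\cdot\e_i\,dx=-\int x_i\operatorname{div}Z\,dx
\]
is negligible. By reflection and Parseval's identity, the trigonometric
polynomial $U_iU_j$ and its gradient are negligible. So is
$\partial_j(U_i^2)=X_{iji}+\partial_i(U_iU_j)$. Thus each $U_i^2$ is a
function of $x_i$ alone, up to a negligible error. Choosing $x_i$ and $x_j$
independently shows that $\|U_i\|_\infty\|U_j\|_\infty$ is negligible. After
renumbering, $U_2,\dots,U_d$ are therefore negligible.

Let $\bar u$ be the average of $u$ over the last $d-1$ coordinates. Then
$w=u-\bar u$ is negligible. Put $\bar H=-\Delta+\tau^2(6\bar u^2-2)$. Since
$w$ is orthogonal to all functions of the first coordinate, testing
(\ref{EL}) with $w$ gives
\[
\langle w,\bar Hw\rangle\le C\|w\|_\infty\|w\|_2^2 .
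\]
Now $\bar H$ is the sum of an operator in the first coordinate and the
negative Laplacian in the others. The former has the same lowest eigenvalue
as $\bar H$, which is at least $-C\|w\|_\infty$ because $H\succeq0$. The
latter is at least $cN^{-2}$ on functions of zero transverse mean. Hence
$(cN^{-2}-C\|w\|_\infty)\|w\|_2^2\le0$, and $w=0$.
\eproof

Averaging $\phi$ over the other coordinates shows that the profile of a well
is a stable state with $d=1$.

\section{A lower bound on the width of the layers}

Let $d=1$. The {\it pattern} of $u$ is the sequence with $\sigma_n=1$ if
$u_n\ge0$ and $\sigma_n=-1$ otherwise. An {\it interface} is an index $p$
with $\sigma_p\ne\sigma_{p+1}$. The {\it spacing} of a nonconstant periodic
pattern is the least distance between two interfaces. A pattern on
$\{1,\dots,N\}$ is first extended by reflection. If its interfaces are
$p_1<\dots<p_m$, its spacing is therefore
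\begin{equation}\label{spacing}
\min\{2p_1,\ p_2-p_1,\ \dots,\ p_m-p_{m-1},\ 2(N-p_m)\}\le N/m .
\end{equation}

To get the correct exponent in (\ref{alias}), we need to bound $U$ on almost
the whole strip in which $\tanh\tau z$ is analytic.

\begin{pro}\label{strip}
Let $0<y_1<\pi/2$, and consider stable states with $d=1$ and
$\tau\log N\to0$. Then eventually $|U(z)|\le2+\tan y_1$ for
$|\im z|\le y_1/\tau$, and $|U'(x)|\ge\tau/2$ at every real $x$ within
distance $1$ of a real zero of $U$.
\end{pro}
\proof
We use an elementary multiplier bound. If a symbol $\chi$ on $[-3\pi,3\pi]$
has supremum norm and total variation $O(B)$, summation by parts gives
\[
\Big|L^{-1}\sum_{k\in2\pi\Z/L}\chi(k)e^{ikx}\Big|
\le\frac{CB}{1+\operatorname{dist}(x,L\Z)} .
\]
So $\chi$ acts with norm $O(B\log L)$ on bounded $L$-periodic functions. We
say that $\chi$ has {\it size} $O(B)$. For $0\le t\le1$, the symbol
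$(e^{ikt}-1)/(e^{ik}-1)$ on $[-\pi,\pi]$ has size $O(1)$. Applying it to
$D_1u$ gives $|U(n+t)-u_n|\le C\tau\log L$. Hence $|U|\le1+o(1)$ on $\R$.

Put $M=2+\tan y_1$, $F=G(U)$, and
\[
b(k)=\frac{\tau^2}{4\sin^2(k/2)+4\tau^2},\quad
b_0(k)=\frac{\tau^2}{k^2+4\tau^2},\quad
Y(z)=\sum_{|k|\le3\pi}b_0(k)\hat F(k)e^{ikz}.
\]
We claim that $U-Y=o(1)$ uniformly on any strip $|\im z|\le y$ on which
$|U|\le M$. By the maximum principle it suffices to consider $\im z=\pm y$.
By (\ref{fixed}),
\[
U(z)=\sum_{|k|\le3\pi}b(k)\hat F(k)e^{ik'z},
\]
where $k'\in(-\pi,\pi)$ is congruent to $k$ modulo $2\pi$. For
$k=\pm\pi,\pm3\pi$ the exponential is replaced by $\cos\pi z$, and these four
terms are $O(\tau^2)$ because $|\hat F(k)|\le Ce^{-|k|y}$.

The terms with $|k|<\pi$, minus $Y$, arise from $F$ through the symbol
$b\mathbf 1_{|k|<\pi}-b_0$. This symbol has size $O(\tau^2)$, since with
$\omega=4\sin^2(k/2)$ we have
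\[
b-b_0=\tau^2\Big(\frac1\omega-\frac1{k^2}\Big)
\frac{\omega}{\omega+4\tau^2}\,\frac{k^2}{k^2+4\tau^2}\qquad(|k|<\pi).
\]

If $y<\tau^{-1/2}$, the terms with $\pi<k<3\pi$ are negligible by Proposition
\ref{decay}. Otherwise, apart from a factor $e^{-2\pi ix}$, their sums on the
two lines arise from $F(x-iy)$ through the symbols $b(k)e^{-2(k-\pi)y}$ and
$b(k)e^{-2\pi y}$. Both have size $O(\tau^2)$. Indeed, $b$ has size
$O(\tau^2)$ on $(\pi,3\pi/2]$, while on the remaining interval it has size
$O(1)$ and the exponentials are at most $e^{-\pi y}$. Negative $k$ are
symmetric, so the claim is proved.

Since $Y''=\tau^2(4Y-F)$, for any real $x_\tau$ the function
$q_\tau(z)=Y(x_\tau+z/\tau)$ satisfies
\begin{equation}\label{ode}
q_\tau''=2q_\tau^3-2q_\tau+o(1)\qquad(|\im z|\le\tau y).
\end{equation}
Taking $y=0$, we obtain a subsequence that converges in $C^1_{\rm loc}(\R)$
to a solution of $q''=2q^3-2q$ with $|q|\le1$. By (\ref{ground}),
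\[
\int\big(\psi'^2+(6q^2-2)\psi^2\big)\,dx\ge0
\]
for all smooth compactly supported $\psi$. This excludes $q=0$. It also
excludes nonconstant periodic $q$, because $q'$ would solve the linearized
equation and have two zeros. The phase portrait leaves only $q=\pm1$ and
$q=\pm\tanh(\cdot-a)$. These satisfy $|q|\le\max\{1,\tan y_1\}$ for
$|\im z|\le y_1$.

Suppose the first assertion fails. Take the least $y\le y_1/\tau$ for which
$|U(x_\tau+iy)|=M$ at some $x_\tau$. Gronwall's inequality for (\ref{ode}) on
the segment from $0$ to $i\tau y$ gives $M\le\max\{1,\tan y_1\}+o(1)$, a
contradiction.

By Cauchy's estimate, the derivatives of $U(x_\tau+\cdot/\tau)$ now converge
as well. If $U(x_\tau)=0$, the limit is $\pm\tanh$, whose slope at $0$ is
$\pm1$. This proves the second assertion.
\eproof

\begin{thm}\label{lower}
Under {\rm(A)}, every stable state with $d=1$ other than $\pm1$ has a
nonconstant pattern of spacing at least $(1-\eta)\ell$.
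\end{thm}
\proof
If the pattern is constant, summing (\ref{EL}) over a period gives $u-u^3=0$.
Then $\Delta u=0$ and $u$ is constant. Since $0$ is not stable, $u=\pm1$.

Otherwise, apply Proposition \ref{strip} with $y_1=(1-\eta/2)\pi/2$. The
function $\rho$ is bounded on that strip, so (\ref{alias}) gives
\begin{equation}\label{Qup}
Q(U')\le CL\,e^{-(1-\eta/2)\pi^2/\tau}.
\end{equation}
Let $t\le1$ be the least ratio of neighboring values of $\phi$. At the site
in the numerator of this ratio, $\Delta\phi\le4\tau^2\phi$ gives
$t+1/t\le2+4\tau^2\le2\cosh2\tau$. Thus $t\ge e^{-2\tau}$.

Let $p$ and $p+s$ be consecutive interfaces. By Proposition \ref{strip}, the
numbers $U'(p+1)$ and $U'(p+s)$ have modulus at least $\tau/2$, and they have
the signs of $u_{p+1}-u_p$ and $u_{p+s+1}-u_{p+s}$. These signs are opposite.
Let $j$ be a middle site of $\{p+1,\dots,p+s\}$. Then $U'(i)U'(j)\le0$ for
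one end site $i$, and $|i-j|\le s/2$. Between $i$ and $j$ we have
$\phi\ge e^{-\tau s}\phi_i$. The Cauchy-Schwarz inequality and (\ref{ground})
give
\[
\frac{\tau^2}{4}\le\phi_i^2\Big(\frac{U'(i)}{\phi_i}-\frac{U'(j)}{\phi_j}\Big)^2
\le s\,e^{2\tau s}\,Q(U').
\]
Since $s\le L$ and $\log(L/\tau)=o(1/\tau)$, comparison with (\ref{Qup})
yields $2\tau s\ge(1-\eta/2-o(1))\pi^2/\tau$, as required.
\eproof

\section{Construction of the nonconstant wells}

The converse of Theorem \ref{lower} needs a lower bound on the energy that it
costs to move an interface across a lattice site. We obtain it from a profile
whose spectrum is cut off slightly above the highest lattice frequency. The
profile does not solve (\ref{EL}) exactly. However, its residual enters the
energy only through its square, which is much smaller than that cost.

Put
\[
\theta=\big(\tau\log(N/\tau)\big)^{1/2},\qquad K=\pi+\theta .
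\]
Then $\theta\to0$, and $e^{-\theta/\tau}=(\tau/N)^{1/\theta}$ is smaller than
every fixed power of $\tau/N$. We now use a variable $x$ in which the lattice
spacing is $\tau$. Let $P$ be the Fourier projection onto $|\xi|\le K/\tau$,
let $T=\tanh$, and write $\|f\|_y=\|f(\cdot-iy)\|_{L^2(\R)}$.

\begin{pro}\label{kink}
For small $\tau$ and $\theta$ there is a real odd $V$ with
$\|V\|_{H^2}\le C\tau^2$ such that $\Psi=T+V$ has spectrum in
$|\xi|\le K/\tau$ and
\begin{equation}\label{galerkin}
\Psi(x+\tau)-2\Psi(x)+\Psi(x-\tau)=2\tau^2P(\Psi^3-\Psi).
\end{equation}
There is a constant $A$ such that, for $s=\pi/2-y\in[A\tau,\pi/2]$,
\begin{equation}\label{Vbound}
\|V\|_y\le C\tau^2s^{-5/2},\qquad
\|V(\cdot-iy)\|_\infty\le C\tau^{3/2}s^{-5/2}.
\end{equation}
\end{pro}
\proof
Let $R$ and $R_0$ be the multipliers with symbols
\[
R(\xi)=\frac{\mathbf 1_{|\xi|\le K/\tau}}{4+4\tau^{-2}\sin^2(\tau\xi/2)},
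\qquad R_0(\xi)=\frac1{4+\xi^2}.
\]
For $K\le3\pi/2$ we have $|R-R_0|\le C\tau^2\xi^2/(4+\xi^2)$. Since
$G(T)=4T-T''$, the function $V_0=(R-R_0)G(T)$ arises from $T''$ through a
symbol bounded by $C\tau^2$. It suffices to solve $\Psi=RG(\Psi)$, that is,
\begin{equation}\label{Veq}
V=V_0+R\mathcal N,\qquad\mathcal N=6\sech^2(x)\,V-6TV^2-2V^3 .
\end{equation}
The operator $I-6R_0\sech^2$ is a compact perturbation of the identity on
$H^2$. Its kernel is spanned by the even function $T'$, so it is invertible
on odd functions. The contraction principle gives a real odd solution of norm
$O(\tau^2)$.

Outside the band, $|\hat V|=|\hat T|=\pi/|\sinh(\pi\xi/2)|$. Hence $V$ is
analytic for $|\im z|<\pi/2$, and the norms in (\ref{Vbound}) are finite and
continuous in $y$. Splitting the Fourier integral at the edges of the band
gives
\begin{equation}\label{bernstein}
\|V(\cdot-iy)\|_\infty\le C\tau^{-1/2}\|V\|_y+Cs^{-1}e^{-\pi s/\tau}.
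\end{equation}
Thus the first bound in (\ref{Vbound}) implies the second.

Suppose that $s\|V(\cdot-iy)\|_\infty\le1/100$ on an interval $[0,y_*]$ on
which $s\ge A\tau$. This is true at $y=0$. The constants below do not depend
on $A$. On the line $\im z=-y$ we have $|T|\le2/s$ and
$|\sech^2|\le\sin^{-2}s\le s^{-2}+1$. Therefore
\[
\|\mathcal N\|_y\le(6.2s^{-2}+6)\|V\|_y,\qquad
\|V_0\|_y\le C\tau^2\|T''\|_y\le C\tau^2s^{-5/2}.
\]
Put $Y=R_0\mathcal N$. Since $\|(R-R_0)\mathcal N\|_y\le CA^{-2}\|V\|_y$,
equation (\ref{Veq}) gives, for large $A$,
\[
\|V\|_y\le1.1\|Y\|_y+C\tau^2s^{-5/2}.
\]
From $Y''=4Y-\mathcal N$ and Taylor's formula we obtain
\begin{align*}
\|Y''\|_y&\le(7s^{-2}+11)\|Y\|_y+C\tau^2s^{-9/2},\\
\|Y\|_y&\le C\tau^2+\int_0^y(y-t)\|Y''\|_t\,dt .
\end{align*}
The increasing function $Z(y)=B\tau^2e^{4y}s^{-5/2}$ satisfies
$Z''\ge(\frac{35}{4}s^{-2}+16)Z$. Because $35/4>7$, it is a supersolution of
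this Volterra inequality for a large constant $B$. Hence $\|Y\|_y\le Z(y)$,
and (\ref{Vbound}) holds on $[0,y_*]$. It follows that
$s\|V(\cdot-iy)\|_\infty\le CA^{-3/2}\le1/200$ there, if $A$ is large. By
continuity, the estimates extend to $s=A\tau$.
\eproof

Define $g^a_n=\Psi(\tau(n-a))$ for $n\in\Z$. Let $\Phi(a)$ be the energy
(\ref{DGL}) of $g^a$, summed over all of $\Z$. It is continuous and has
period $1$. The residual of $g^a$ is
$r^a=-\Delta g^a+2\tau^2((g^a)^3-g^a)$.

\begin{pro}\label{barrier}
Under {\rm(A)},
\[
\Phi(0)-\Phi(\tfrac12)\ge c\tau^{-2}e^{-\pi^2/\tau},\qquad
\sup_a\sum_n(r_n^a)^2\le C\tau^{-4}e^{-\pi K/\tau}.
\]
\end{pro}
\proof
We magnify the pole of $T$ at $-i\pi/2$ by setting
\[
w_\tau(\zeta)=\tau\Psi(-i\pi/2+\tau\zeta)=t_\tau(\zeta)+v_\tau(\zeta),
\qquad t_\tau(\zeta)=\tau\coth\tau\zeta .
\]
On the line $\im\zeta=S$, where $A\le S\le\pi/(2\tau)$, we have
\begin{equation}\label{inner}
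\|v_\tau\|_{L^2}+\|v_\tau\|_{L^\infty}\le CS^{-5/2},\quad
|t_\tau-1/\zeta|\le C\tau,\quad|t_\tau^2-\tau^2|\le C|\zeta|^{-2}.
\end{equation}
In particular, $w_\tau^3-\tau^2w_\tau$ is bounded in $L^2$ on each fixed
line. This means that $\|\Psi^3-\Psi\|_y\le C\tau^{-5/2}$ for
$y=\pi/2-A\tau$. By (\ref{galerkin}), $r^a$ consists of samples of the real
function $r=2\tau^2(I-P)(\Psi^3-\Psi)$. Plancherel's theorem gives
\[
\sum_n(r^a_n)^2\le C\tau^{-1}\|r\|_{H^1}^2
\le C\tau^{-2}\sup_{|\xi|\ge K/\tau}(1+\xi^2)e^{-2|\xi|y}
\le C\tau^{-4}e^{-\pi K/\tau}.
\]
For the first assertion, it is enough to show that every sequence has a
subsequence along which $\tau^2e^{\pi^2/\tau}(\Phi(0)-\Phi(\frac12))$ has a
positive limit. We do this in three steps.

\smallskip
{\it Step 1: compactness.}
Write $\Delta w=w(\zeta+1)-2w(\zeta)+w(\zeta-1)$, and let $P_K$ be the
projection onto frequencies $|k|\le K$ along horizontal lines. Equation
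(\ref{galerkin}) becomes $\Delta w_\tau=2P_K(w_\tau^3-\tau^2w_\tau)$. For any
real $x_\tau$, a subsequence of $w_\tau(\cdot+x_\tau)$ converges locally
uniformly in $\im\zeta>A$. Passing to weak $L^2$ limits on each line, we see
that its limit satisfies
\begin{equation}\label{innereq}
\Delta w=2P_\pi(w^3).
\end{equation}

If $|x_\tau|\to\infty$, this limit is zero. To see this, let $\mu(S)$ be its
$L^2$ norm on $\im\zeta=S$. By (\ref{inner}), both $\mu(S)$ and the supremum
on that line are $O(S^{-5/2})$. By the Paley-Wiener theorem and
(\ref{innereq}), the spectrum lies in $[0,\pi]$. So $\mu$ is nonincreasing,
and on each line
\[
\|w''\|_{L^2}\le C\|\Delta w\|_{L^2}\le CS^{-5}\mu(S).
\]
The formula $w(\zeta)=-\int_0^\infty t\,w''(\zeta+it)\,dt$ now gives
$\mu(S)\le CS^{-3}\mu(S)$. Hence $w$ vanishes for large $S$, and so
identically.

Now take $x_\tau=0$, call the limit $w=1/\zeta+v$, and work on the line
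$\im\zeta=A+1$. By the preceding paragraph, $v_\tau\to v$ uniformly on this
line. With (\ref{inner}), this implies $v_\tau^2\to v^2$ and
$t_\tau v_\tau\to v/\zeta$ in $L^2$. Consequently
\begin{equation}\label{strong}
w_\tau^2-\tau^2\to w^2,\qquad w_\tau^3-\tau^2w_\tau\to w^3,\qquad
\Delta w_\tau\to\Delta w\qquad\text{in }L^2 .
\end{equation}

\smallskip
{\it Step 2: positivity.}
Since $1/\zeta=-i\int_0^\infty e^{ik\zeta}dk$, the Paley-Wiener theorem and
(\ref{innereq}) give
\[
w(\zeta)=-i\int_0^\pi W(k)e^{ik\zeta}\,dk,\qquad W\in L^2(0,\pi).
\]
We extend $W$ by zero. It is real because $\Psi$ is real and odd. Equation
(\ref{innereq}) says that
\begin{equation}\label{W}
2\sin^2(k/2)\,W(k)=(W*W*W)(k),\qquad0<k\le\pi,
\end{equation}
so $W$ is continuous on $(0,\pi]$. The bound on $v$ at $S=1/k$ gives
$\int_0^k(W-1)^2\le Ck^5$ for small $k$. The right side of (\ref{W}) is
therefore $k^2/2+O(k^4)$, and $W(0+)=1$. At a first zero of $W$, the right
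side of (\ref{W}) would be positive. Hence $W>0$ on $(0,\pi]$.

\smallskip
{\it Step 3: the energy.}
The density
$\rho_\Psi=\frac12(\Psi(\cdot+\tau)-\Psi)^2+\frac{\tau^2}2(\Psi^2-1)^2$ is
integrable, and its spectrum lies in $|\xi|\le4K/\tau<6\pi/\tau$. Poisson
summation gives
\[
\Phi(a)=\sum_{|j|\le2}\Phi_je^{-2\pi ija},\qquad
\Phi_j=\tau^{-1}\int\rho_\Psi(x)e^{-2\pi ijx/\tau}\,dx .
\]
Thus $\Phi(0)-\Phi(\frac12)=4\operatorname{Re}\Phi_1$. Moving the line of
integration, we get
\[
2\tau^2e^{\pi^2/\tau}\Phi_1=\int_{\im\zeta=A+1}
\big[(w_\tau(\zeta+1)-w_\tau(\zeta))^2+(w_\tau^2-\tau^2)^2\big]
e^{-2\pi i\zeta}\,d\zeta .
\]
Only the frequencies in $[2\pi-K,K]$ contribute to the integral of the first
square. That integral is bounded by
$C\int_{2\pi-K}^K|\widehat{\Delta w_\tau}|^2dk$, which tends to zero by
(\ref{strong}) because $K\to\pi$. By (\ref{strong}) again, the integral of
the second square tends to
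\[
\int w^4e^{-2\pi i\zeta}\,d\zeta=2\pi\,(W*W*W*W)(2\pi),
\]
which is positive by Step 2.
\eproof

\begin{thm}\label{exist}
Under {\rm(A)}, let $\sigma$ be a nonconstant pattern on $\{1,\dots,N\}$ of
spacing at least $(1+\eta)\ell$. For each coordinate direction, {\rm(DGL)}
has a well that depends only on that coordinate and has pattern $\sigma$. The
same holds for the energy {\rm(\ref{DGL})} on the ring $\Z/N\Z$ and
$N$-periodic patterns.
\end{thm}
\proof
It is enough to treat $d=1$. Indeed, $E$ is at least the sum of the energies
of the lines in a given direction, with equality when all lines agree.

Call a quantity {\it minor} if it is $O((\tau/N)^pe^{-\pi^2/\tau})$ for every
fixed $p$. All such bounds below are uniform in $a\in[0,1]$. By Proposition
\ref{barrier} and the choice of $\theta$, $\sum_n(r_n^a)^2$ is minor.

We first estimate the tails of $g=g^a$. The sequence $z=1-g$ tends to zero at
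$+\infty$ and satisfies
\[
-\Delta z+2\tau^2g(1+g)z=-r^a .
\]
Fix $\kappa<2$ with $\kappa(1+\eta/2)>2$, and put
$\mu=2\cosh\kappa\tau-2$. There is $n_0=O(1/\tau)$ such that
$2\tau^2g_n(1+g_n)\ge\mu$ for $n\ge n_0$. The maximum principle gives
\[
|z_n|\le e^{-\kappa\tau(n-n_0)}+\big((\mu-\Delta)^{-1}|r^a|\big)_n
\qquad(n\ge n_0).
\]
Let $n_1=\lceil(1+\eta/2)\ell/2\rceil$. Then $2\kappa\tau n_1$ exceeds
$\pi^2/\tau$ by a fixed factor. Treating negative $n$ in the same way, we
conclude that $\sum_{|n|\ge n_1}(1-|g_n|)^2$ is minor.

Let $J$ be a finite interval of $\Z$ containing $[-n_1,n_1]$, and let $E_J$
be the energy of the sites and bonds inside $J$. By the tail estimate,
\begin{equation}\label{minor}
|E_J(g^a)-\Phi(a)|\ \text{ and }\ \|\nabla E_J(g^a)\|_2^2\ \text{ are minor.}
\end{equation}
Consider any $u\in\R^J$ with $u_0\le0\le u_1$. Since
$\|V\|_{C^1}=O(\tau^2)$, the function $\Psi$ has the sign of $x$, and
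$|\Psi(x)|\ge c\min\{|x|,1\}$. As $a$ runs through $[0,1]$, the nonzero
vector $(g^a_0,g^a_1)$ meets every ray of the closed second quadrant. So for
some $a$ we can write $u_n=f_ng^a_n$ with $f_0=f_1$. If $u_0u_1=0$, we can
take $a\in\{0,1\}$. With $g=g^a$, direct expansion gives
\begin{align}
E_J(u)-E_J(g)={}&\frac12\sum_ng_ng_{n+1}(f_{n+1}-f_n)^2
+\frac{\tau^2}{2}\sum_ng_n^4(f_n^2-1)^2\notag\\
&+\frac12\sum_n\partial_nE_J(g)\,g_n(f_n^2-1).\label{split}
\end{align}
The first sum is nonnegative, because its term with $n=0$ vanishes. We have
$|g_n|\ge c\tau$ for $n\ne0,1$ and for at least one of $n=0,1$. As $f_0=f_1$,
the second term is at least $c\tau^6\sum_n(f_n^2-1)^2$. Completing squares
shows that (\ref{split}) is at least $-C\tau^{-6}\|\nabla E_J(g)\|_2^2$. By
(\ref{minor}),
\begin{equation}\label{block}
E_J(u)\ge\Phi(a)-\text{(a minor quantity)}.
\end{equation}

Let $\sigma$ have interfaces $p_1,\dots,p_m$, and let $u$ minimize the
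coercive function $E$ over the closed orthant $\{\sigma_nu_n\ge0\}$. Cut the
chain, or the ring, midway between consecutive interfaces. After a
translation and possibly a change of sign, each of the $m$ blocks is an
interval $J$ as above. Put on each block a copy of $g^{a_*}$, where $a_*$
minimizes $\Phi$ on $[0,1]$. The result lies in the orthant, and the bonds
between blocks have minor energy. Since $m\le N$, we obtain
\[
E(u)\le m\Phi(a_*)+o(e^{-\pi^2/\tau}).
\]
If $u_{p_i}u_{p_i+1}=0$ for some $i$, then (\ref{block}) gives
\[
E(u)\ge(m-1)\Phi(a_*)+\Phi(0)-o(e^{-\pi^2/\tau}).
\]
These two inequalities contradict Proposition \ref{barrier}.

If $u_n=0$ at a site not adjacent to an interface, the optimality condition
$\sigma_n\partial_nE(u)\ge0$ forces $u$ to vanish at the neighbors of $n$.
The zero then spreads to an interface, which we have excluded. Hence $u$ lies
in the open orthant. It is a well with pattern $\sigma$.
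\eproof

\begin{Remark}
{\rm Several devices above have earlier sources. Dividing the derivatives of
a stable solution by a positive solution of the linearized problem goes back
to \cite{BCN}. The Fourier coefficients at $\pm2\pi$ are the side-band terms
of \cite{JW}. Magnifying a complex pole is the standard approach to
exponentially small splitting, and Borel-plane convolution equations with
sign arguments, like (\ref{W}), are used for that purpose in \cite{GS}.
Identity (\ref{split}) is a discrete form of the splitting of Lassoued and
Mironescu \cite{LM}. It expresses convexity in the variables $u_n^2$, the
change of variables behind the dual of the dual problem in \cite{partI}. This
convexity fails only on a bond where the sign changes, and the choice
$f_0=f_1$ removes that bond.}
\end{Remark}

\section{The threshold and examples}

We now return to the material constants through (\ref{tau}).

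\begin{thm}\label{main}
Fix $d\ge1$ and $0<\eta<1$. There are $c>0$ and $N_0$ such that the following
hold for $N\ge N_0$.
\begin{enumerate}
\item[{\rm(i)}] If $\alpha\beta\le(\pi^2-\eta)N$, the only wells of
{\rm(DGL)} are $\pm1$.
\item[{\rm(ii)}] If $(\pi^2+\eta)N\le\alpha\beta\le c(N/\log N)^2$, there are
at least $cN$ wells.
\end{enumerate}
Moreover, suppose that $N\to\infty$ and $\alpha\beta/N\to\gamma$, where
$m\pi^2<\gamma<(m+1)\pi^2$ for an integer $m\ge1$. Then the largest number of
interfaces of a well is eventually $m$, and the number of sign patterns on
$\Lambda$ realized by wells is
\[
\Big(\frac{2d}{m!}\Big(1-\frac{m\pi^2}{\gamma}\Big)^m+o(1)\Big)N^m .
\]
\end{thm}
\proof
We apply Theorems \ref{oneD}--\ref{exist} with a sufficiently small $\eta'$
in place of $\eta$. Assumption (A) holds in all cases. In case (i) we have
$(1-\eta')\ell>N$, so (\ref{spacing}) excludes every nonconstant pattern. In
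case (ii), at least $N-(1+\eta')\ell-1\ge cN$ positions of a single interface
satisfy the hypothesis of Theorem \ref{exist}.

In the last case $\ell/N\to\pi^2/\gamma$, and (\ref{spacing}) excludes more
than $m$ interfaces. There are $O(N^{m-1})$ patterns with fewer than $m$. For
$s=(1\pm\eta')\ell$, the number of sets of $m$ interfaces with spacing at
least $s$ is $(N-ms)^m/m!+O(N^{m-1})$. There are $d$ directions and two
choices of the first sign. Letting $\eta'\to0$ completes the proof.
\eproof

\noindent{\bf Example 1}
Let $d=1$ and $N=2$. For $\tau>1$, the point $(-t,t)$ with $t^2=1-\tau^{-2}$
is critical. Its Hessian has eigenvalues $4\tau^2-6$ and $4\tau^2-4$, so it
is a well when $\alpha\beta>6N$. The condition $N\ge N_0$ in Theorem
\ref{main}(i) therefore cannot be dropped.

\bigskip
\noindent{\bf Example 2}
Let $\alpha\beta=N^{3/2}$. The number of mesh points across an interface
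grows like $N^{1/4}$, and $\ell=\pi^2\sqrt N$. A well has at most
$M=\lfloor N/((1-\eta)\ell)\rfloor$ interfaces, so at most $2d(eN/M)^M$
patterns occur. Conversely, we may choose one interface freely in each of
$(1-o(1))N/((1+2\eta)\ell)$ windows of length $\eta\ell$, separated by gaps
of length $(1+\eta)\ell$. As $\eta$ is arbitrary, the number of patterns
realized by wells is
\[
\exp\Big(\Big(\frac1{2\pi^2}+o(1)\Big)\sqrt N\log N\Big).
\]

\bigskip
\noindent{\bf Example 3 (The periodic chain)}
The potential of \cite{BFG} is
\[
\sum_{i\in\Z/N\Z}\Big(\frac14x_i^4-\frac12x_i^2\Big)
+\frac\Gamma4\sum_{i\in\Z/N\Z}(x_{i+1}-x_i)^2 .
\]
Up to a positive factor and an additive constant, it is the energy on the
ring with $\tau^2=1/\Gamma$. Its wells are stable states of period $N$, and
$\ell=\pi^2\Gamma/2$. The largest possible spacing is $\lfloor N/2\rfloor$.
By Theorems \ref{lower} and \ref{exist}, for large $N$ there are exactly two
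wells if $\Gamma\ge(1+\eta)N/\pi^2$, and there are nonconstant wells if
$C_\eta\log^2N\le\Gamma\le(1-\eta)N/\pi^2$. The two-well property was
obtained in \cite{BFG} for $\Gamma$ at least of order $N^2$.

\section{Conclusions}

For a scalar field on a large uniform grid with free boundary, the two-well
structure of the model in \cite{partI} holds for the discretized
Ginzburg-Landau functional up to $\alpha\beta=(\pi^2+o(1))N$, and the
constant $\pi^2$ cannot be increased. As long as $\tau\log N$ is small, all
wells are layered, and the single length $\pi^2N^2/(\alpha\beta)$ decides, up
to a factor $1+o(1)$, which patterns occur.

We have counted sign patterns and have not proved that each carries only one
well. Patterns of spacing $(1+o(1))\ell$ are not decided, and the constants
$c_0$ and $N_0$ are not explicit, since they come from compactness arguments.
Vector-valued fields, for which the Hessian need not have a positive lowest
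eigenvector, are not covered.

\end{document}
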